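# INSTANCE-OPTIMAL RISK BOUNDS FOR MIXTURE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimator (MLE) over all mixtures of a base class of VC dimension $V$, and compare it with the best possible estimator separately at each target density. We prove that its squared Hellinger error at $f$ is at most $O(V\log n)$ times the minimax risk over a shrinking neighborhood of $f$, plus a parametric term and a missing-mass term. The sample space is arbitrary, and the densities need not be bounded above or below. Under the assumptions of Rakhlin, Panchenko and Mukherjee (2005) the missing mass is negligible, and the bound holds for every sufficiently large number of components. For location mixtures of a log-Lipschitz VC kernel, the MLE is instance optimal within $O(\log^3 n)$ at every mixing distribution on $\mathbb R^d$. Examples show that the missing-mass term cannot be dropped in general and that the factor $\log n$ is sharp up to $\log\log n$.

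**Mathematics Subject Classification.** 62G05, 62G07, 62C20.

**Keywords and phrases.** Mixture density estimation, maximum likelihood, local minimax risk, adaptation.

## 1. Introduction

We observe an i.i.d. sample $x_1,\dots,x_n$ in a measurable space $\mathcal X$ and want to estimate its density with respect to a $\sigma$-finite measure $\lambda$. We are given a base class $\mathcal H=\{\phi_\theta:\theta\in\Theta\}$ of densities, finite-valued and jointly measurable in $(\theta,x)$. Let $\mathcal C_k$ be the set of convex combinations of at most $k$ of them, and let

$$\mathcal C=\Big\{\int_\Theta\phi_\theta\,\pi(d\theta):\ \pi\text{ a probability measure on }\Theta\Big\}.$$

Errors are measured by the Kullback–Leibler divergence and the Hellinger distance,

$$D(f\|g)=\int f\log\frac fg\,d\lambda,\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\lambda .$$

Li and Barron [10] studied the MLE over $\mathcal C_k$ and a greedy estimator, which maximizes the likelihood of $(1-\alpha)\hat f_{k-1}+\alpha\phi_\theta$ at step $k$. When the ratios $\phi_\theta/\phi_{\theta'}$ are bounded, they showed that the greedy estimator satisfies

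$$\frac1n\sum_{i=1}^n\log\frac{\hat f_k(x_i)}{g(x_i)}\ge-\frac ck\qquad\text{for all }g\in\mathcal C. \tag{1}$$

Their estimation bound grows with $k$. Rakhlin, Panchenko and Mukherjee removed this dependence.

**Theorem 1.1** ([12]). *Suppose that the sampling density $f$ and all members of $\mathcal H$ take values in $[a,b]$, where $a>0$. For either estimator,*

$$\mathbb E D(f\|\hat f_k)-\inf_{g\in\mathcal C}D(f\|g)\le\frac{c_1}k+\frac{c_2}{\sqrt n}\,\mathbb E\int_0^b\log^{1/2}\mathcal D(\mathcal H,\epsilon,d_n)\,d\epsilon ,$$

*where $\mathcal D$ is the covering number in the empirical $L_2$ distance $d_n$.*

This suggests that the number of components need not be limited. An upper bound cannot settle that question, however. The best rate varies from one base class to another, and within a class it varies from one target to another. A regularized estimator might exploit this while the MLE does not. We ask whether the unregularized MLE is nearly as good as any estimator, at each target.

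To make this precise, for $f\in\mathcal C$ put $\mathcal B(f,r)=\{g\in\mathcal C:h(g,f)\le r\}$ and

$$\mathcal M_n(f,r)=\inf_{\hat g}\sup_{g\in\mathcal B(f,r)}\mathbb E_g\,h^2(\hat g,g).$$

The infimum is over all nonnegative estimators based on $n$ observations from $g$. This is the risk of an oracle who is told that the truth is within $r$ of $f$.

When $\Theta$ is unbounded, the ball may contain densities that spread mass of order $r^2$ thinly over a region where $f$ is negligible. Then $\mathcal M_n(f,r)$ is of order $r^2$ for a trivial reason. We therefore also use the smaller benchmark $\mathcal M_n^\circ(f,r)$, defined in the same way with the loss

$$h_f^2(\hat g,g)=\int\min\big\{f,(\sqrt{\hat g}-\sqrt g)^2\big\}\,d\lambda .$$

The pseudometric $h_f$ never charges more for a region than its probability under $f$.

## 2. Main results

Throughout, $n\ge3$, and $\{w\phi_\theta:w>0,\theta\in\Theta\}$ is a VC-subgraph class of dimension at most $V$, where $V\ge1$. This holds for finite classes, for exponential families, and for the Laplace, logistic and Student location families. We write

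$$\Lambda=V\log n,\qquad \mathcal R_n(f,r)=\min\big\{\Lambda\,\mathcal M_n(f,r),\ \Lambda^3\mathcal M_n^\circ(f,r)\big\}.$$

By an *MLE* we mean any $\hat f\in\mathcal C$, positive and finite on the sample, with

$$\sup_\theta\frac1n\sum_{i=1}^n\frac{\phi_\theta(x_i)}{\hat f(x_i)}\le1+\frac1n. \tag{2}$$

An exact maximizer of the likelihood over $\mathcal C$, the estimator of Kiefer and Wolfowitz [8], satisfies (2) with right side $1$; see [11].

A countable family $\mathcal I$ of disjoint measurable subsets of $\{f>0\}$, called cells, is *$K$-regular* for $(f,r)$, where $K\ge1$, if

$$1+\frac{g(x)}{f(x)}\le K\Big(1+\frac{g(y)}{f(y)}\Big) \tag{3}$$

whenever $g\in\mathcal B(f,r)$ and $x,y$ lie in the same cell. By linearity it suffices to check (3) for $g\in\mathcal H$. Let $I_0$ be the part of $\mathcal X$ not covered by cells, write $f(I)=\int_If\,d\lambda$, and define the *missing mass*

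$$\mu_n=f(I_0)+\sum_{I\in\mathcal I}f(I)\,e^{-nf(I)} .$$

**Theorem 2.1.** *Let $f\in\mathcal C$, let $\mathcal I$ be $K$-regular for $(f,r)$, and let the sample come from any density $p$. There are $C_0,c>0$, depending only on $K$, such that if*

$$r^2\ge C_0\Big(\mathcal R_n(f,r)+\frac\Lambda n+\mu_n+h^2(p,f)\Big), \tag{4}$$

*then, with probability at least $1-3e^{-cnr^2}$, every MLE satisfies $h(\hat f,f)\le r$.*

**Corollary 2.2.** *Suppose that $0<a\le\phi_\theta\le b$, that the sample comes from $f\in\mathcal C$, and that*

$$r^2\ge C_0\Lambda\big(\mathcal M_n(f,r)+1/n\big).$$

*With probability at least $1-4e^{-cnr^2}$, the bound $D(f\|\hat f_k)\le Cr^2$ holds simultaneously for the likelihood maximizers over $\mathcal C_k$ with $k\ge nr^2/\Lambda$ and for the greedy estimators with $k\ge r^{-2}$. The constants depend only on $b/a$.*

**Corollary 2.3.** *Let $\mathcal H=\{\phi(\cdot-\theta):\theta\in\mathbb R^d\}$, where $\phi$ is a Lebesgue density and $\log\phi$ is Lipschitz. Then, for every $f\in\mathcal C$, Theorem 2.1 holds with $\mu_n$ deleted from (4) and with constants depending only on $\phi$.*

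An upper bound for any estimator can now be transferred to the MLE. Here is an example with no condition on the mixing distribution.

**Corollary 2.4.** *Let $\phi(x)$ be proportional to $e^{-|x|}$ on $\mathbb R^d$, and let the sample come from any location mixture $f$ of $\phi$. With probability at least $1-3/n$,*

$$h^2(\hat f,f)\le C_d\log^6n\int\min\Big\{f,\ f^{\frac d{2d+2}}\,n^{-\frac{d+2}{2d+2}}\Big\}\,dx .$$

Neither the logarithm nor the missing mass can be removed from Theorem 2.1.

**Theorem 2.5.** *For all large $n$ there are finite base classes, with $V$ bounded by an absolute constant, and targets $p=f\in\mathcal C$ for which the exact MLE behaves as follows.*

(i) *Given an integer $1\le m\le n^{1/4}$, one can have $\mathcal M_n(f,r)\le7m/n$, $K=7$ and $\mu_n=e^{-n}$ for all $r^2\le1/m$, while*

$$\mathbb E h^2(\hat f,f)\ge c\,\frac mn\,\frac{\log n}{\log\log n}.$$

(ii) *One can have $\mathcal M_n(f,r)\le8/n$ for all $r$, while $h(\hat f,f)\ge1$ almost surely.*

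**Remark 2.6.** Regular cells are easy to find in the usual models.

- If $\sup_\theta\phi_\theta\le Bf$, the single cell $\{f>0\}$ gives $K=1+B$ and $\mu_n=e^{-n}$. This covers the condition of Li and Barron.
- If $\mathcal X$ is countable, singletons give $K=1$ for every base class.
- For an exponential family with a bounded natural parameter in $\mathbb R^d$, take the preimages of unit cubes under the sufficient statistic. If that statistic has an exponential moment under $f$, then $\mu_n=O(\log^dn/n)$.
- Unrestricted Gaussian location mixtures satisfy $g(x)\le e^2g(y)+1/n$ for $|x-y|\le(\log n)^{-1/2}$. Grid cubes of that diameter which meet $\{f\ge2/n\}$ give $K=2e^4$. Then $\mu_n$ is at most $1/n$ plus the $f$-probability of $\{f\le C_d(\log n)^{1+d/2}/n\}$.

## 3. Discussion of the results

Theorem 2.1 is best read in contrapositive form. Take $p=f$ and $r^2\ge2C_0(\Lambda/n+\mu_n)$. Suppose the MLE misses $f$ by more than $r$ with probability greater than $3e^{-cnr^2}$. Then every estimator has risk at least $r^2/(2C_0\Lambda)$ somewhere within distance $r$ of $f$. Thus the MLE takes advantage of any structure that makes a neighborhood of the target easy to estimate, whether or not that structure has been identified.

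In particular, limiting the number of components can improve on the MLE, uniformly over such a neighborhood, by at most a factor of order $\Lambda$. In the setting of [12], Corollary 2.2 also says how many components suffice. When its hypothesis holds with equality, the number is of order $1+n\mathcal M_n(f,r)$, and every larger number has the same guarantee.

Earlier general bounds use the entropy of the base class [12] or of its convex hull [21]. Their optimality has to be checked by a separate lower bound in each model. Much is known for particular kernels; see [14, 23, 24] for Gaussian mixtures and [15] for univariate Laplace mixtures. Recent adaptation results include [7, 26] for Gaussian and Poisson kernels, and [27]. Optimal rates in the worst case over finite dictionaries are obtained in [6].

The closest result in spirit that we know is due to L. Zhang [25]. For Gaussian regression over an $\ell_1$ ball with any design, he constructed an estimator within a logarithmic factor of the global minimax risk. His proof turns a failure of approximation into a minimax lower bound, and so does ours. Theorem 2.1 is local, concerns the unmodified MLE, and allows unbounded likelihood ratios. Convexity of the model alone would not suffice, since least squares can be far from minimax on a convex set [5]. Other failures of maximum likelihood appear in [1, 4]. Theorem 2.5(ii) uses the mechanism of Bahadur [1].

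The generality has a cost. We do not recover the exact logarithms known for special kernels, and we do not claim that the dependence on $V$ or the exponent in $\Lambda^3$ is optimal. Theorem 1.1 also covers base classes that are not VC, and it has leading constant one under misspecification.

The proof in [12] uses the fact that a linear functional has the same supremum on a class and on its convex hull. We need a local version of this fact. If estimation near $f$ is easy, we show that a nearby mixture is the mean of a martingale that stays near $f$ and ends at sparse mixtures. Optional stopping then replaces the boundedness assumption. The martingale combines the vertex rounding of Beck and Fiala [3] with repeated random doubling and deletion, as in Talagrand [17]. The bounded criterion $\psi$ below comes from van de Geer [20], and its robustness is developed by Baraud and Birgé [2].

## 4. Proofs

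Write $P_nF=\frac1n\sum_iF(x_i)$ and $P_fF=\int Ff\,d\lambda$. As usual, suprema of empirical processes are assumed measurable. The constants $C,c$ may change between occurrences. Until the corollaries, they depend only on $K$.

For a mixture $g$, the corresponding capital letter denotes $G=1+g/f$ on $\{f>0\}$. Put

$$\psi(g)=\frac{g-f}{g+f}=1-\frac2G\quad\text{on }\{f>0\},\qquad\psi(g)=1\quad\text{on }\{f=0\}.$$

Then $\psi$ is pointwise concave in $g$, with $|\psi|\le1$ and $\psi(f)\ge0$. Define

$$\Delta(g)=-P_f\psi(g)=\frac12\int\frac{(f-g)^2}{f+g}\,d\lambda .$$

We will use the elementary inequalities

$$\tfrac12h^2(g,f)\le\Delta(g)\le h^2(g,f),\qquad P_f\psi(g)^2\le2\Delta(g). \tag{5}$$

**Theorem 4.1.** *Under the hypotheses of Theorem 2.1, with probability at least $1-3e^{-cnr^2}$, every $g\in\mathcal C$ that is finite on the sample and has $h(g,f)>r$ satisfies*

$$P_n\psi(g)\le-r^2/8 .$$

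We may assume $r^2<2$, since $h^2\le2$. Set

$$\rho=\kappa r^2/\Lambda,\qquad k=\lfloor n\rho\rfloor,\qquad T=\lceil\log(n+3)/\log(4/3)\rceil ,$$

where $\kappa\in(0,1/2)$ will be chosen to depend only on $K$. The generic constants $C$ do not depend on $\kappa$. We have $T\rho\le C\kappa r^2$, and we take $\kappa$ small enough that $T\rho\le r^2/8$.

Once $\kappa$ is fixed, we take $C_0$ so large that (4) gives $n\rho\ge32$, gives $\mu_n+h^2(p,f)\le\kappa r^2$, and gives at least one of

$$\text{(a)}\quad\mathcal M_n(f,r)<c_*\rho,\qquad\qquad\text{(b)}\quad\mathcal M^\circ_n(f,r)<c_*\rho^3/r^4. \tag{6}$$

Here $c_*$ is an absolute constant determined in the next proof. An *$m$-mixture* will mean a convex combination of at most $m$ members of $\mathcal H\cup\{f\}$.

**Lemma 4.2.** *Let $g=\sum_{j=1}^mw_j\phi_j\in\mathcal B(f,r)$ be an $m$-mixture with $m>n\rho$. For $s\in\mathbb R^m$ let $v_s=\sum_js_jw_j\phi_j$. Then the quadratic form*

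$$q(s)=P_f\Big(\frac{v_s}{f+g}\Big)^2$$

*has at most $m/8$ eigenvalues greater than $\rho/m$.*

*Proof.* Suppose otherwise. We construct a subproblem that contradicts (6).

Let $\alpha=1/2000$. In case (a), take $t=1/4$ and $A=\mathcal X$. In case (b), take $t=\alpha\rho/r^2$ and $A=\{tg\le f\}$. Put $\bar g=(1-t)f+tg$ and, with the convention $0/0=0$,

$$q_1(s)=t^2\int_A\frac{v_s^2}{\bar g},\qquad q_2(s)=t^2\int_{A^c}\frac{v_s^2}{\bar g},\qquad q_3(s)=\int_{A^c}\frac{fv_s^2}{(f+g)^2}.$$

Since $\bar g\le f+g$, we have $q\le t^{-2}q_1+q_3$.

Because $\sum_jw_j^2\phi_j^2\le g^2$, each of $q_2,q_3$ has trace at most $t\int_{A^c}g$. On $A^c$ we have $f\le g/4$, and hence $g\le4(\sqrt g-\sqrt f)^2$. In both cases, therefore, $\operatorname{tr}(q_2+q_3)\le8\alpha\rho$. So at most $m/32$ eigenvalues of $q_2+q_3$ exceed $256\alpha\rho/m$.

Intersecting the appropriate eigenspaces with one hyperplane gives a subspace $E$ of dimension $d\ge m/8-m/32-1\ge m/16$ on which

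$$\sum_js_jw_j=0,\qquad q_2(s)\le\frac{256\alpha\rho}m|s|^2,\qquad q_1(s)\ge\frac{t^2\rho}{2m}|s|^2. \tag{7}$$

Let $\sigma^2=\alpha t^2\rho/m$. Let $\xi\in E$ have independent $N(0,\sigma^2)$ coordinates in a $q_1$-orthonormal basis. By (7), each ordinary coordinate $\xi_j$ has variance at most $2\alpha$. Lemma A.1 gives $\mathbb P(\|\xi\|_\infty\le1)\ge2^{-m}$, and the chi-squared moment generating function gives

$$\mathbb P\big(q_1(\xi)>8\sigma^2m\big)\le2^{m/2}e^{-2m}\le2^{-m-1}.$$

Thus the set $S=\{s\in E:\|s\|_\infty\le1,\ q_1(s)\le8\sigma^2m\}$ has probability at least $2^{-m-1}$.

Bounding the Gaussian density by its maximum, we get, for a small absolute $c_0>0$ and every $s\in E$,

$$\mathbb P\big(q_1(\xi-s)\le c_0\sigma^2m\big)\le(ec_0m/d)^{d/2}\le e^{-3m}.$$

A maximal set $S_0\subset S$ with $q_1(s-s')>c_0\sigma^2m$ for distinct $s,s'$ therefore has at least $e^m$ points.

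For $s\in S_0$ let $g_s=\bar g+tv_s$. This belongs to $\mathcal C$, and

$$h^2(g_s,\bar g)\le D(g_s\|\bar g)\le q_1(s)+q_2(s)\le257\alpha\rho\le\rho/4 .$$

By convexity $h^2(\bar g,f)\le tr^2\le r^2/4$, so $g_s\in\mathcal B(f,r)$.

Since $g_s\le2\bar g$,

$$(\sqrt{g_s}-\sqrt{g_{s'}})^2\ge\frac{t^2v_{s-s'}^2}{8\bar g}.$$

The right side is at most $tg/2$, which in case (b) is at most $f$ on $A$. Consequently the squared distance between $g_s$ and $g_{s'}$ is at least $q_1(s-s')/8\ge c_0\alpha t^2\rho/8$, measured by $h$ in case (a) and by $h_f$ in case (b).

Finally, $n\rho/4+\log2\le m/2$. By Lemma A.2, the corresponding minimax risk is at least $c_0\alpha t^2\rho/64$. This contradicts (6) with $c_*=c_0\alpha^3/64$. $\square$

**Lemma 4.3.** *Let $g$ be an $(n+3)$-mixture with $\Delta(g)\le r^2/4$. There is a martingale of mixtures $g=g_0,\dots,g_T$, driven by independent Rademacher signs $\epsilon_i$ and using only the components of $g$, such that:*

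(i) *$g_T$ is a $k$-mixture;*

(ii) *$\Delta(g_i)\le r^2/2$ and $G_{i+1}\le2G_i$ along every path;*

(iii) *$\mathbb E_\epsilon P_f\min\{1,\max_i\log^2(G_i/G_0)\}\le36T\rho$.*

*Proof.* Suppose $g_i\in\mathcal B(f,r)$ has been constructed and has $m$ components. If $m\le k$, put $v_i=0$.

Otherwise, Lemma 4.2 gives a subspace of codimension at most $m/8+3\le m/4$ on which $q(s)\le\rho|s|^2/m$ and

$$\sum_js_jw_j=0,\qquad\sum_js_j=0,\qquad\int\frac{f^2v_s}{(f+g_i)^2}=0. \tag{8}$$

Take a vertex $s$ of the intersection of this subspace with $[-1,1]^m$. At most $m/4$ of its coordinates lie in $(-1,1)$. Since the coordinates sum to zero, at least $m/4$ equal $1$ and at least $m/4$ equal $-1$. Put $v_i=v_s$, and note that $q(s)\le\rho$.

In both cases set $g_{i+1}=g_i+\epsilon_{i+1}v_i$. A nontrivial step leaves at most $3m/4$ components, whichever sign occurs. Also $|v_i|\le g_i$, so $G_{i+1}\le2G_i$.

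Let $\delta_i=v_i/f$, so that $P_f(\delta_i/G_i)^2\le\rho$. The last constraint in (8) cancels the linear term in the change of $\Delta$, leaving

$$\Delta(g_{i+1})-\Delta(g_i)=2P_f\frac{\delta_i^2}{G_i^2G_{i+1}}\le2\rho .$$

Hence $\Delta(g_i)\le r^2/4+2T\rho\le r^2/2$ for $i\le T$. By (5), the construction stays in $\mathcal B(f,r)$ and can be continued for $T$ steps. This proves (i) and (ii).

For (iii), fix $x$ with $f(x)>0$. Let $Z_i$ be the martingale $G_i(x)/G_0(x)-1$, stopped when its absolute value first exceeds $1/2$. Then

$$\min\{1,\max_i\log^2(G_i/G_0)\}\le4\max_iZ_i^2 .$$

Before the stopping time, $G_i\le\frac32G_0$. Doob's inequality therefore gives

$$\mathbb E_\epsilon\max_iZ_i^2\le4\,\mathbb E_\epsilon Z_T^2\le9\sum_{i<T}\mathbb E_\epsilon(\delta_i/G_i)^2 .$$

Integrating against $f$ finishes the proof. $\square$

*Proof of Theorem 4.1.* Let $L=eK^2$. For mixtures $u,u'$ define

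$$F_{u,u'}=\psi(u)+\frac2U\Big(\min\Big\{\frac{U'}U,L\Big\}-1\Big)$$

on $\{f>0\}$, and $F_{u,u'}=1$ elsewhere. This is the tangent to $\psi$ at $u$, evaluated at $u'$ and truncated from above. It is concave in $u'$ and satisfies $-3\le F_{u,u'}\le C$.

*Step 1: sparse mixtures.* Let $\mathcal F$ consist of the $F_{u,u'}$ for which $u,u'$ are $k$-mixtures with $\Delta(u),\Delta(u')\le r^2/2$. We have

$$|F_{u,u'}|\le C\big(|\psi(u)|+|\psi(u')|\big).$$

Indeed, this follows from boundedness if either term on the right exceeds $1/2$. Otherwise $U,U'\in[4/3,4]$, and $|U'/U-1|\le C|\psi(u)-\psi(u')|$. By (5), $P_fF^2\le Cr^2$ on $\mathcal F$. Consequently

$$P_pF^2\le2P_fF^2+Ch^2(p,f)\le Cr^2,$$

$$|P_pF-P_fF|\le h(p,f)\Big(\sqrt{P_pF^2}+\sqrt{P_fF^2}\Big)\le C\sqrt\kappa\,r^2 .$$

To cover $\mathcal F$, truncate every summand $w\phi/f$ of $U$ and $U'$ at $Ln$. Where $U\le n$, this does not change $F_{u,u'}$. Where $U>n$, the old and new values are both within $C/n$ of $1$.

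The truncated summands are either constants in $[0,1]$ or members of a VC-subgraph class of dimension at most $V$. By Lemma A.3 and $k\le n$, they have a $1/(kn)$-net in $d_n$ of cardinality at most $e^{C\Lambda}$. Since $F_{u,u'}$ is a Lipschitz function of $(U,U')\in[1,\infty)^2$, the class $\mathcal F$ has a $C/n$-net of cardinality at most $e^{Ck\Lambda}$.

Now $k\Lambda\le\kappa nr^2$. Lemma A.4 shows that, with probability at least $1-e^{-\kappa nr^2}$,

$$\sup_{F\in\mathcal F}(P_nF-P_fF)\le C\sqrt\kappa\,r^2. \tag{9}$$

*Step 2: overfull cells.* Define

$$\Xi=P_n(I_0)+\sum_{I\in\mathcal I}\big(P_n(I)-4f(I)\big)_+ .$$

The quantity $n\Xi$ is nondecreasing in the cell counts. A Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore bound $\mathbb E2^{n\Xi}$ using independent Poisson counts $N_I$ with means $np(I)$.

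If $p(I)\le\frac32f(I)$, then

$$\mathbb E2^{(N_I-4nf(I))_+}\le1+2^{1-4nf(I)}\big(e^{np(I)}-1\big)\le1+3nf(I)e^{-nf(I)} .$$

For the other cells, use $\mathbb E2^{N_I}=e^{np(I)}$ and $p(I)\le30(\sqrt{p(I)}-\sqrt{f(I)})^2$. For $I_0$, use $p(I_0)\le2f(I_0)+2(\sqrt{p(I_0)}-\sqrt{f(I_0)})^2$. The squared differences sum to at most $h^2(p,f)$, so

$$\mathbb E2^{n\Xi}\le2\exp\big(3n\mu_n+30nh^2(p,f)\big).$$

By Markov's inequality, with probability at least $1-2e^{-\kappa nr^2}$,

$$\Xi\le50\kappa r^2. \tag{10}$$

From now on we fix a sample satisfying (9) and (10).

*Step 3: optional stopping.* Let $g$ be any $(n+3)$-mixture with $\Delta(g)=r^2/4$, and take the martingale of Lemma 4.3. By part (iii), we can fix one possible value $u$ of $g_T$ such that $P_f\min\{1,\log^2(U/G_0)\}\le36T\rho$. Keeping $u$ fixed and the signs random, set

$$W=\min\{1,\max_{0\le i\le T}|\log(G_i/U)|\}.$$

The triangle inequality gives

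$$\mathbb E_\epsilon P_fW^2\le144T\rho\le C\kappa r^2. \tag{11}$$

For each $x$, let $\tau(x)$ be the first $i$ with $G_i(x)>LU(x)$. Put $\tau(x)=\infty$ if there is no such $i$ or if $f(x)=0$. We claim that, pointwise,

$$\psi(g)\le\mathbb E_\epsilon F_{u,g_T}+4L\,\mathbb P_\epsilon(\tau\le T). \tag{12}$$

This is clear where $f=0$. Where $\tau=0$, it follows from $\psi\le1$ and $F\ge-3$. Elsewhere, $G_\tau\le2LU$ on $\{\tau\le T\}$, because one step at most doubles $G_i$. Optional stopping gives

$$\frac{G_0}U=\mathbb E_\epsilon\frac{G_{\tau\wedge T}}U\le\mathbb E_\epsilon\min\Big\{\frac{G_T}U,L\Big\}+2L\,\mathbb P_\epsilon(\tau\le T).$$

Inserting this in the tangent inequality $\psi(g)\le\psi(u)+\frac2U(G_0/U-1)$ proves (12).

We bound the empirical means of the two terms in (12). For the second, fix the signs. If a cell contains a point with $\tau\le T$, then (3) shows that $G_i/U>L/K^2=e$ throughout that cell for some $i$. So $W=1$ on the cell. It follows that

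$$P_n\{\tau\le T\}\le4P_fW^2+\Xi. \tag{13}$$

For the first term, concavity gives $\mathbb E_\epsilon F_{u,g_T}\le F_{u,g}$. With $y=G_0/U$,

$$F_{u,g}-\psi(g)=\frac2U\Big(\min\{y,L\}-2+\frac1y\Big)\le C\min\{1,\log^2y\}\le CW^2 .$$

For $|\log y|\le1$, the first inequality follows from $y-2+1/y\le C\log^2y$. Otherwise the expression is at most $2L+2/G_0\le2L+2$. By (11),

$$\mathbb E_\epsilon P_fF_{u,g_T}\le-r^2/4+C\kappa r^2. \tag{14}$$

Every $F_{u,g_T}$ lies in $\mathcal F$. Combining (9)–(14) and choosing $\kappa$ small enough, we obtain

$$P_n\psi(g)\le-r^2/4+C\sqrt\kappa\,r^2\le-r^2/8. \tag{15}$$

*Step 4: arbitrary mixtures.* Let $g\in\mathcal C$ be finite on the sample, with $h(g,f)>r$. Lemma A.5 gives $g'\in\mathcal C_{n+2}$ that agrees with $g$ on the sample and satisfies

$$\int\frac{(g'-g)f^2}{(f+g)^2}=0 .$$

The tangent inequality for the convex function $2/G$ yields $\Delta(g')\ge\Delta(g)>r^2/2$.

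By continuity there is $t\in(0,1)$ for which $g''=(1-t)f+tg'$ has $\Delta(g'')=r^2/4$. This is an $(n+3)$-mixture, so concavity and (15) give

$$tP_n\psi(g)=tP_n\psi(g')\le P_n\psi(g'')\le-r^2/8 .$$

Since $t<1$, the theorem follows. $\square$

*Proof of Theorem 2.1.* Integrating (2) against the mixing distribution of $f$ gives $P_n(f/\hat f)\le1+1/n$. For $y\ge0$ we have $(1-y)/(1+y)\ge(1-y)/2$. Hence

$$P_n\psi(\hat f)\ge-\frac1{2n}>-\frac{r^2}8,$$

and Theorem 4.1 gives $h(\hat f,f)\le r$. $\square$

*Proof of Corollary 2.2.* Use a single cell. On $\mathcal C$, the quantities $D(f\|g)$, $h^2(f,g)$, $P_f\log^2(g/f)$ and $P_f(g/f-1)^2$ are equivalent up to constants depending on $B=b/a$.

Sampling $n$ components from the mixing distribution of $f$ shows that some $g\in\mathcal C_n$ has $\Delta(g)\le B/n\le r^2/4$. Lemma 4.3 then gives a fixed $u\in\mathcal B(f,r)$ with at most $nr^2/\Lambda$ components, all from $\mathcal H$. By Bernstein's inequality, $P_n\log(f/u)\le Cr^2$ with probability at least $1-e^{-nr^2}$. Together with (1), this shows that all the estimators in the statement satisfy

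$$P_n\log(\hat f_k/f)\ge-C_1r^2 .$$

For $0<\gamma\le1/(4(1+B)^2)$ and $-1<z\le B$,

$$\log(1+z)\le z-\frac{z^2}{2(1+B)^2}\le\frac z{1+\gamma z}.$$

Choose such a $\gamma$ with $\gamma C_1<1/8$, and let $\tilde g=f+2\gamma(\hat f_k-f)$. Taking $z=\hat f_k/f-1$ gives $\psi(\tilde g)\ge\gamma\log(\hat f_k/f)$, so $P_n\psi(\tilde g)>-r^2/8$. Theorem 4.1 yields $h(\tilde g,f)\le r$, and therefore $D(f\|\hat f_k)\le Cr^2$. $\square$

*Proof of Corollary 2.3.* By enlarging $C_0$, we may assume that $n$ is large. Use the unit cubes as cells. Each mixture varies by a bounded factor on each cube, so these cells are regular.

Call $I$ *light* if $nf(I)\le\log n$. Put $w_I=\min\{f(I),1/n\}$, and let $S$ be the sum of $w_I$ over the light cubes. Then $\mu_n\le S+1/n$. Since $w_I\le r^2/2$, there is a finite family $\mathcal J$ of light cubes whose total weight $w$ satisfies

$$\tfrac12\min\{S,r^2\}\le w\le r^2 .$$

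Let $\phi_I$ be the translate of $\phi$ to the center of $I$. For $\omega\in\{0,1\}^{\mathcal J}$ put

$$g_\omega=f+\frac14\sum_{I\in\mathcal J}\omega_Iw_I(\phi_I-f).$$

These densities lie in $\mathcal B(f,r)$, because $w\le1$ and $h^2$ is at most the $L_1$ distance.

Let $b_I=\sum_{J\in\mathcal J}w_J\int_I\phi_J$. On a cube $I\in\mathcal J$ we have

$$\phi_I-f\ge c,\qquad g_\omega\le C(f(I)+b_I),\qquad f\ge cf(I)\ge cw_I .$$

If $\omega,\omega'$ differ only at $I$, the contribution of $I$ to $h_f^2(g_\omega,g_{\omega'})$ is thus at least $cw_I^2/(f(I)+b_I)$. The laws of the two samples are within $nw_I/4\le1/4$ in total variation. Applying the two-point bound on each cube and averaging over $\omega$, as in Assouad's lemma [19], gives

$$\mathcal M_n^\circ(f,r)\ge c\sum_{I\in\mathcal J}\frac{w_I^2}{f(I)+b_I}\ge\frac{cw^2}{w\log n+w}.$$

The last step uses Cauchy–Schwarz, $f(I)\le w_I\log n$ and $\sum_Ib_I\le w$.

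Hence $\min\{S,r^2\}\le C\mathcal R_n(f,r)$. If $r^2\ge C_0\mathcal R_n(f,r)$ with $C_0>C$, the minimum must be $S$. Then $\mu_n\le C\mathcal R_n(f,r)+1/n$, which is absorbed in (4). $\square$

*Proof of Corollary 2.4.* Divide a unit cube $I$ into cubes of side $\delta$. Let $\Pi$ be the $L_2(I)$ projection onto piecewise polynomials of degree $d$.

The derivatives of $\phi$ of order $d+1$ are bounded by $C(1+|x|^{-d})\phi(x)$. Use Taylor's formula on the small cubes at distance at least $\delta$ from $\theta$, and the Lipschitz bound on the remaining $O(1)$ cubes. This gives

$$\|g-\Pi g\|_{L_2(I)}\le C\delta^{1+d/2}g(I)$$

for $g=\phi(\cdot-\theta)$, and hence for every mixture $g$.

The empirical projection estimator has integrated variance at most $C\delta^{-d}g(I)/n$. Since $g\ge cg(I)$ on $I$, its positive part has squared Hellinger risk on $I$ at most

$$C\big(g(I)\delta^{d+2}+\delta^{-d}/n\big).$$

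Use this estimator with $1/\delta=\lceil(nf(I))^{1/(2d+2)}\rceil$ when $nf(I)\ge1$, and use zero on the other cubes.

The contribution of any cube to $h_f^2$ is at most $f(I)$. For $B\ge4$ and $g\in\mathcal B(f,r)$, the cubes with $g(I)>Bf(I)$ have total $f$-mass at most $4r^2/B$. Therefore

$$\mathcal M_n^\circ(f,r)\le\frac{4r^2}B+CBS_n,\qquad S_n=\sum_I\min\Big\{f(I),\frac{(nf(I))^{d/(2d+2)}}n\Big\}.$$

Here $S_n\ge1/n$, and $S_n$ is comparable to the integral in the statement. Apply Corollary 2.3 with $B=16C_0\Lambda^3$ and $r^2=C\Lambda^6S_n$, for $C$ large enough. $\square$

*Proof of Theorem 2.5.* Both base classes consist of step functions with a bounded number of steps, so $V$ is bounded.

(i) Let $N=\lfloor\log n/(2\log\log n)\rfloor$ and $\eta^2=Nm/(25n)$. For an interval $J$, let $\chi_J$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

Divide $[0,1]$ into $m$ equal blocks. In a block $B$, let $J_0$ be the right half, and choose $M=\lfloor n/(2m)\rfloor$ disjoint intervals $J_1,\dots,J_M$ of length $1/n$ in the left half. The block contributes the base densities

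$$m1_B,\qquad m\big(1_B+\eta\chi_{J_0}+\tfrac12\chi_{J_j}\big),\quad1\le j\le M.$$

Take $f=1$. On $B$, a mixture has the form

$$a_B\Big(1+\eta|\beta|\chi_{J_0}+\frac12\sum_{j=1}^M\beta_j\chi_{J_j}\Big),$$

where $\beta_j\ge0$, $|\beta|=\sum_j\beta_j\le1$ and $\sum_Ba_B=m$.

Deleting the last sum in every block costs at most $m/(4n)$ in $h^2$ and leaves the histogram of the mixture on $3m$ bins. The empirical histogram estimates this with risk at most $3m/n$, so $\mathcal M_n\le7m/n$. If $r^2\le1/m$, every $g\in\mathcal B(f,r)$ has $a_B\le4$ and hence $g\le6$. A single cell is then $7$-regular.

The exact MLE has $a_B=mP_n(B)$ and optimizes $\beta$ separately in each block. Fix a block, and let $n_\pm$ be the counts in the two halves of $J_0$. By Chebyshev's inequality, with probability tending to one,

$$a_B\ge\tfrac12,\qquad n_++n_-\le n/m,\qquad|n_+-n_-|\le\sqrt{Nn/m}.$$

For $j\ge1$, the probability that $J_j$ contains exactly $N$ observations, all in its left half, is

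$$\pi_n\sim\frac{e^{-1}2^{-N}}{N!}\ge n^{-1/2-o(1)} .$$

Two such events have joint probability $(1+o(1))\pi_n^2$, and $M\pi_n\to\infty$. By the second moment method, one of them occurs with probability tending to one.

For that $j$, the derivative of the log-likelihood in $\beta_j$ is everywhere at least

$$\frac N3-\eta|n_+-n_-|-2\eta^2(n_++n_-)\ge N\Big(\frac13-\frac15-\frac2{25}\Big)>0 .$$

The maximizer therefore has $|\beta|=1$, and $J_0$ contributes at least $\eta^2/(16m)$ to $h^2(\hat f,f)$. Summing expectations over the blocks proves (i).

(ii) On $[0,2]$, let $\mathcal H$ consist of $f=1_{[0,1]}$ and the densities

$$(1-n^{-2})1_{(1,2]}+2n1_J,$$

where $J$ ranges over a partition of $[0,1]$ into $2n^3$ equal intervals. Every mixture is within $2n^{-2}$, in $h^2$, of its own two-bin histogram. Hence $\mathcal M_n\le8/n$.

If a mixture gives positive weight to $f$, divide that weight equally among the $n$ spikes, counted with multiplicity, that contain the observations. This increases the density at every observation. So the exact MLE gives no weight to $f$. It has mass $n^{-2}$ on $[0,1]$, and $h^2(\hat f,f)\ge2-2/n$. $\square$

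## 5. Appendix A

We collect the standard results used above. All constants are absolute.

**Lemma A.1** ([16], Šidák's inequality). *A centered Gaussian vector $\xi\in\mathbb R^m$ satisfies*

$$\mathbb P(\|\xi\|_\infty\le1)\ge\prod_j\mathbb P(|\xi_j|\le1).$$

**Lemma A.2** (Fano's inequality; see [19]). *Let $g_1,\dots,g_N$ be densities at mutual distance at least $\delta$ in a pseudometric $d$. Suppose $D(g_j\|\bar g)\le\beta$ for all $j$ and some density $\bar g$. Every estimator based on $n$ observations satisfies*

$$\max_j\mathbb E_{g_j}d^2(\hat g,g_j)\ge\frac{\delta^2}4\Big(1-\frac{n\beta+\log2}{\log N}\Big).$$

**Lemma A.3** ([22], Theorem 2.6.7). *For $0<\epsilon<1$ and any probability measure $Q$, a $[0,R]$-valued VC-subgraph class of dimension at most $V$ has an $\epsilon R$-net in $L_2(Q)$ of cardinality at most $(C/\epsilon)^{2V}$.*

**Lemma A.4.** *Let the sample have law $P$. Suppose $|F|\le1$ and $PF^2\le\sigma^2$ on $\mathcal F$. Suppose also that, for every sample, $\mathcal F$ has a $1/n$-net in $d_n$ of cardinality at most $e^H$, where $H\ge1$. Then, with probability at least $1-e^{-t}$,*

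$$\sup_{F\in\mathcal F}|P_nF-PF|\le C\Big(\sigma\sqrt{\frac{H+t}n}+\frac{H+t}n\Big).$$

*Proof.* Let $R$ be the Rademacher average of $\mathcal F$, and let $\hat\sigma^2=\sup_{\mathcal F}P_nF^2$. The maximal inequality for a finite class gives $R\le1/n+C\sqrt{H/n}\,(\mathbb E\hat\sigma+1/n)$. Symmetrization and contraction ([9], Theorem 4.12) give $\mathbb E\hat\sigma^2\le\sigma^2+8R$. Hence $R\le C(\sigma\sqrt{H/n}+H/n)$. By symmetrization and Talagrand's inequality [18], the supremum is at most $C(R+\sigma\sqrt{t/n}+t/n)$ with the stated probability. $\square$

**Lemma A.5** ([13]). *The mean of an integrable $\mathbb R^N$-valued function under a probability measure is a convex combination of at most $N+1$ of its values.*

## References

[1] R.R. Bahadur, Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** (1958) 207–210.

[2] Y. Baraud and L. Birgé, Rho-estimators revisited: general theory and applications. *Ann. Stat.* **46** (2018) 3767–3804.

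[3] J. Beck and T. Fiala, "Integer-making" theorems. *Discrete Appl. Math.* **3** (1981) 1–8.

[4] L. Birgé and P. Massart, Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** (1993) 113–150.

[5] S. Chatterjee, A new perspective on least squares under convex constraint. *Ann. Stat.* **42** (2014) 2340–2381.

[6] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026).

[7] Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026).

[8] J. Kiefer and J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Stat.* **27** (1956) 887–906.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces.* Springer (1991).

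[10] J. Li and A. Barron, Mixture density estimation, in *Advances in Neural Information Processing Systems 12* (1999).

[11] B.G. Lindsay, The geometry of mixture likelihoods: a general theory. *Ann. Stat.* **11** (1983) 86–94.

[12] A. Rakhlin, D. Panchenko and S. Mukherjee, Risk bounds for mixture density estimation. *ESAIM: PS* **9** (2005) 220–229.

[13] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* **3** (1957) 147–162.

[14] S. Saha and A. Guntuboyina, On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Stat.* **48** (2020) 738–762.

[15] C. Scricciolo, Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. *Stat. Methods Appl.* **27** (2018) 333–362.

[16] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** (1967) 626–633.

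[17] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* **108** (1990) 363–369.

[18] M. Talagrand, New concentration inequalities in product spaces. *Invent. Math.* **126** (1996) 505–563.

[19] A.B. Tsybakov, *Introduction to Nonparametric Estimation.* Springer (2009).

[20] S.A. van de Geer, Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Stat.* **21** (1993) 14–44.

[21] S.A. van de Geer, Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Stat.* **6** (1996) 293–310.

[22] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes.* Springer (1996).

[23] X. Wang and Z. Li, Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728 (2026).

[24] C.-H. Zhang, Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** (2009) 1297–1318.

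[25] L. Zhang, Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Ann. Stat.* **41** (2013) 2149–2175.

[26] Y. Zhang and S. Volgushev, Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087 (2026).

[27] *Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models.* arXiv:2612.29396 (2026).
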